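\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,array}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf\em #1:}}

\begin{document}

\title{Private Empirical Risk Minimization in the Best Case:\\
The Easiest Constraint Set of a Given Gaussian Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
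Talwar, Thakurta and Zhang bounded the excess risk of $(\eps,\delta)$-differentially private convex optimization over a set $\C\subset\re^p$ by $\tilde O(G/N)$. Here $G$ is the Gaussian width of $\C$, $n$ is the number of records, and $N=\eps n$. We determine, up to logarithms, how far below this bound a constraint set can go. For $1$-Lipschitz, $\beta$-smooth losses, the least optimal risk among all convex sets of width $G$ is
\[
\tilde\Theta\left(\frac GN\,\min\left\{1,\ \frac N{\sqrt p},\ \frac1{p^{1/4}}+\Big(\frac{\beta GN}{p}\Big)^{1/3}\right\}\right).
\]
The lower bound holds for every convex set. When $N\ge\sqrt p$, one random polytope attains it for all $\beta$ and $n$. On this polytope, linear losses have risk $O(\log(p/\delta)/N)$ at every sample size, although its width is $\Theta(p^{1/4})$. So even with Euclidean-bounded gradients, linear losses can be polynomially easier than Lipschitz losses, and the largest possible gap is $\tilde\Theta(p^{1/4})$. The algorithm is an exponential mechanism on a data-dependent shortlist of vertices. Its advantage is provably unavailable under concentrated differential privacy.
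\end{abstract}

\section{Introduction}

In Empirical Risk Minimization (ERM), a learner searches a constraint set for the model of least average loss on its training data. If the data are sensitive and the learner is differentially private, it has to settle for an approximate minimizer. How much it loses depends on both the constraint set and the loss.

\mypar{Problem definition} Let $\C\subset\re^p$ be compact and convex, and let $\beta\in[0,\infty]$. A loss $\Lo(\theta;d)$ is \emph{$\beta$-admissible} if, for each record $d$, it is convex and $1$-Lipschitz in $\theta\in\re^p$ and has a $\beta$-Lipschitz gradient. All norms are Euclidean. Thus $\beta=0$ gives linear losses, and $\beta=\infty$ imposes no smoothness. For $D=(d_1,\dots,d_n)$ write $\Lo(\theta;D)=\frac1n\sum_i\Lo(\theta;d_i)$. An algorithm $\A$ with output in $\C$ has risk
\[
\sup_D\Big(\E\,\Lo(\A(D);D)-\min_{\theta\in\C}\Lo(\theta;D)\Big).
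\]
Let $R_\beta(\C)$ be the infimum of this risk over $(\eps,\delta)$-differentially private algorithms, for the worst $\beta$-admissible loss. We write $N=\eps n$, $\Delta_\C$ for the diameter of $\C$, and $G_\C=\E\max_{\theta\in\C}\ip\theta g$ for its Gaussian width, where $g\sim\mathcal N(0,I_p)$. Throughout, $0<\eps\le1$, $0<\delta<1$ and $N\ge1$.

Bassily, Smith and Thakurta \cite{BST14} showed\footnote{The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polynomial factors in $\log p$ and $\log(1/\delta)$. Logarithms are natural, and $c$ denotes a positive absolute constant that may change between occurrences.} that the unit ball has risk $\tilde\Theta(\sqrt p/N)$ for $N\ge\sqrt p$, and that linear losses are already this hard. Talwar, Thakurta and Zhang \cite{TTZ14} replaced $\sqrt p$ by $G_\C$ in the upper bound. They used mirror descent for Lipschitz losses and objective perturbation for smooth ones. The ball shows that no better bound holds for \emph{all} sets of a given width. It leaves open whether some of those sets are much easier.

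We show that some are, and we find the exact extent. Define
\begin{equation}\label{eq:rate}
\varrho_\beta(G)=\frac GN\,\min\left\{1,\ \frac N{\sqrt p},\ \frac1{p^{1/4}}+\Big(\frac{\beta GN}{p}\Big)^{1/3}\right\}.
\end{equation}

\begin{thm}[The best case]\label{thm:main}
Let $\delta\le\eps/(16p)$, $G>0$ and $\beta\in[0,\infty]$.
\begin{enumerate}
\item Every compact convex $\C\subset\re^p$ with $G_\C=G$ has $R_\beta(\C)\ge c\,\varrho_\beta(G)/\log^5(2p)$.
\item Some such set has $R_\beta(\C)=\tilde O(\varrho_\beta(G))$. A single polytope achieves this for all $\beta,n,\eps,\delta$ with $N\ge\sqrt p$.
\end{enumerate}
\end{thm}

Suppose $N\ge\sqrt p$. The condition on $\delta$ then follows from $\delta=o(1/n^2)$, which is assumed in the LASSO lower bound of \cite{TTZ14}. The theorem locates a threshold at $\beta\approx p/(GN)$. Above it, the width bound is tight on every convex set. Below it, the bound can be improved by the cube root of $p/(\beta GN)$, until the gain reaches $p^{1/4}$.

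For linear losses the lower bound loses no logarithm and can be refined using the diameter.

\begin{thm}[Linear losses on any set]\label{thm:linear}
Let $\delta\le\eps/(16p)$ and $N\ge\sqrt p$. Every compact convex $\C\subset\re^p$ with more than one point satisfies
\[
R_0(\C)\ \ge\ \frac cN\left(\Delta_\C+\frac{G_\C^2}{\Delta_\C\sqrt p}\right)\ \ge\ \frac{c\,G_\C}{p^{1/4}N}.
\]
\end{thm}

The matching example is the symmetric convex hull of $e^{\sqrt p}$ random vectors.

\begin{thm}[The example]\label{thm:example}
For every sufficiently large $p$, the unit ball of $\re^p$ contains a symmetric polytope $\C^*$ of width $\Theta(p^{1/4})$ with the following properties.
\begin{enumerate}
\item $R_0(\C^*)=O(\log(p/\delta)/N)$ for every $n$.
\item $R_\infty(\C^*)=\tilde\Theta(p^{1/4}/N)$ when $N\ge\sqrt p$ and $\delta\le\eps/(16p)$.
\item If $0<\rho\le1$ and $n\sqrt\rho\ge p^{1/4}$, then every algorithm satisfying $\rho$-zero-concentrated differential privacy has risk $\Omega(p^{1/4}/(n\sqrt\rho))$ on $\C^*$, even for linear losses.
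\end{enumerate}
\end{thm}

Table~\ref{tab} compares these bounds with earlier ones. They have two further consequences. First, for $\beta=1$ and $\sqrt p\le N\le p^{3/4}$, the risk on $\C^*$ is $\tilde\Theta(N^{-2/3})$. The exponent found in \cite{TTZ14} for the LASSO therefore also occurs with Euclidean-bounded gradients. Second, enlarging a constraint set can reduce its risk polynomially: $\C^*$ contains a ball on which linear losses cost $\Omega(p^{1/4}/N)$ (Remark~\ref{rem:ball}).

Our results concern risk and not running time. The algorithm enumerates the vertices of the polytope. Below the smoothness threshold, we determine the least risk among sets of a given width, but not the risk of each individual set.

\begin{table}[tb]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|c|}
\hline
&\multicolumn{2}{c|}{Previous work}&This work\\\hline
Loss&\shortstack{\strut Upper bound,\\any set \cite{TTZ14}}&\shortstack{\strut Lower bound,\\the ball \cite{BST14}}&\shortstack{\strut Lower bound for every set,\\attained by one polytope}\\\hline\hline
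Linear&$G/N$&$G/N$&$G/(p^{1/4}N)$\\\hline
$\beta$-smooth&$(G+\beta\Delta_\C^2)/N$&$G/N$&$\frac GN\min\{1,\ p^{-1/4}+(\beta GN/p)^{1/3}\}$\\\hline
Lipschitz&$G/N$&$G/N$&$G/N$\\\hline
\end{tabular}
\caption{Risk on sets of Gaussian width $G$ when $N\ge\sqrt p$, omitting logarithms. The formal Lipschitz bound in \cite{TTZ14} also depends on the range of a potential function; see Appendix~\ref{app:md}.}
\label{tab}
\end{table}

\subsection{Related work}

\mypar{Gaussian width in private optimization} The width bounds of \cite{TTZ14} were followed by faster algorithms \cite{KJ16,WYX17} and by versions for population risk \cite{SZW23}. The last of these papers also gives a lower bound for strongly convex losses. Without strong convexity, the matching lower bounds we know concern particular sets, such as $\ell_q$ balls and boxes \cite{BST14,AFKT21,BGN21,ADF21}. Kattis and Nikolov \cite{KN17} prove lower bounds from Gaussian width for mean estimation, where the set describes the data. We know of no earlier set on which linear losses beat the width bound by a power of the dimension once $N\ge\sqrt p$.

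\mypar{The effect of smoothness} When gradients are bounded in $\ell_\infty$, smooth losses on the $\ell_1$ ball are much easier than nonsmooth ones \cite{TTZ14,AFKT21}. That separation comes from the non-Euclidean bound on gradients, and it persists under concentrated privacy. Ours comes from the constraint set and disappears under concentrated privacy.

\mypar{Private selection} The exponential mechanism \cite{MT07} pays for the logarithm of the number of candidates. The choosing mechanism \cite{BNS13} and the large margin mechanism \cite{CHS14} pay less by using a data-dependent shortlist, when few candidates are close to optimal. We borrow this idea. In our problem exponentially many candidates may be close to optimal, so the shortlist must be stable for a different reason. We define it by a cap of a random point set, as in locality-sensitive filtering \cite{BDGL16}. Random polytopes as extremal convex bodies go back to Gluskin \cite{Glu81}.

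\mypar{Lower bound techniques} We use the fingerprinting method \cite{BUV14,DSSUV15} with Gaussian data, as in \cite{KLSU19}. Penalizing outputs of large norm is an idea from the LASSO lower bound of \cite{TTZ14}. To find a hard instance inside an arbitrary set, we use Pisier's $K$-convexity estimate in the manner of Milman and Pisier \cite{MP87}.

\section{Background}

\subsection{Differential Privacy}

\begin{defn}[\cite{DMNS06,DKMMN06}]
Data sets are neighbors if they differ in one record. An algorithm $\A$ is $(\eps,\delta)$-differentially private if $\Pr[\A(D)\in S]\le e^\eps\Pr[\A(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.
\end{defn}

Integrating over level sets shows that every function $F$ with values in $[0,b]$ satisfies
\begin{equation}\label{eq:dp}
e^{-\eps}\,\E F(\A(D'))-\delta b\ \le\ \E F(\A(D))\ \le\ e^\eps\,\E F(\A(D'))+\delta b .
\end{equation}
For data sets differing in $k$ records, the same holds with $(k\eps,ke^{k\eps}\delta)$ in place of $(\eps,\delta)$.

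\begin{fact}[Strong composition \cite{DRV10}]\label{fact:comp}
An adaptive composition of $T$ algorithms, each private with parameters $\eps_0=\eps/\sqrt{8T\log(2/\delta)}$ and $\delta_0=\delta/(2T)$, is $(\eps,\delta)$-differentially private.
\end{fact}

An algorithm is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for all $\alpha>1$, its outputs on neighbors have R\'enyi divergence of order $\alpha$ at most $\rho\alpha$.

\begin{fact}[\cite{BS16}]\label{fact:zcdp}
Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP, and the parameter adds under adaptive composition. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private. On data sets differing in $k$ records, its outputs have KL divergence at most $\rho k^2$.
\end{fact}

\subsection{Gaussian Vectors, Width, and Uniform Convergence}

Let $\B$ be the Euclidean unit ball and $\gamma$ the standard Gaussian measure. Let $\varphi$ and $\bar\Phi$ be the density and upper tail of $\mathcal N(0,1)$. We use the following standard estimates (see \cite{Pis89,Ver18}).

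\begin{fact}\label{fact:gauss}
(i) For $a\ge1$, $\varphi(a)/(2a)\le\bar\Phi(a)\le\frac12e^{-a^2/2}$.
(ii) An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$.
(iii) A ball of radius $t\sqrt d$ in $\re^d$ has Gaussian measure at most $(t\sqrt e)^d$.
(iv) (Sudakov) A set containing $k$ points at pairwise distance at least $s$ has width at least $cs\sqrt{\log k}$.
(v) $\Delta_\C/3\le G_\C\le\Delta_\C\sqrt p$.
\end{fact}

\begin{fact}[Pisier; {\cite[Theorem 2.5]{Pis89}} with John's theorem]\label{fact:pisier}
There is an absolute constant $K_0\ge1$ with the following property. Let $\|\cdot\|_\Q$ be a norm on $\re^p$ with unit ball $\Q$, let $f:\re^p\to\Q$ be measurable, and let $A=\E[f(g)g^\top]$. Then $\E\|Ag\|_\Q\le K_0\log(2p)$.
\end{fact}

\begin{fact}[Vapnik--Chervonenkis; {\cite[Theorem 5.1]{BBL05}}]\label{fact:vc}
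Let $\gamma_M$ be the empirical measure of $M$ independent samples from $\gamma$. Suppose a family $\mathcal S$ of sets cuts out at most $\Pi$ subsets of any $2M$ points. With probability at least $1-2\zeta$, every $S\in\mathcal S$ satisfies
\[
|\gamma_M(S)-\gamma(S)|\le2\sqrt{\max\{\gamma_M(S),\gamma(S)\}\,\log(4\Pi/\zeta)/M}.
\]
\end{fact}

\section{Private Linear Optimization over a Random Polytope}\label{sec:select}

\subsection{The Polytope}

Let $M$ be an integer with $M_0\le M\le e^p$, where $M_0$ is a large absolute constant. Draw $w_1,\dots,w_M$ independently from $\mathcal N(0,I_{p+1})$, and let $W=\{\pm w_1,\dots,\pm w_M\}$. Write $w=(\bar w,w^0)\in\re^p\times\re$, and set
\[
v(w)=\frac{\bar w}{4\sqrt p},\qquad \C_M=\operatorname{conv}\{v(w):w\in W\}.
\]
The extra coordinate $w^0$ is used only by the algorithm.

\begin{lem}\label{lem:poly}
There is a number $V=\Theta(p^2)$ such that the following hold with probability at least $0.9$.
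\begin{enumerate}
\item[(a)] Every $w\in W$ has $\|v(w)\|\le1$ and $|w^0|\le2\sqrt{\log M}$. At least half of the indices $i$ have $\|v(w_i)\|\ge1/8$.
\item[(b)] $G_{\C_M}=\Theta(\sqrt{\log M})$.
\item[(c)] Every intersection $S$ of two closed halfspaces of $\re^{p+1}$ satisfies
\[
M\gamma(S)-V\le|W\cap S|\le4M\gamma(S)+V .
\]
\end{enumerate}
\end{lem}

\begin{proof}
By Fact~\ref{fact:gauss}, the upper bounds in (a) fail with probability at most $Me^{-9p/2}+1/M$. Each index has $\|v(w_i)\|<1/8$ with probability at most $(\sqrt e/2)^p$, so Markov's inequality gives the rest of (a). These failure probabilities tend to zero as $M_0$ grows, since $p\ge\log M$.

For (b), $G_{\C_M}=\frac1{4\sqrt p}\E_g\max_i|\ip{\bar w_i}g|$ is a $\frac14$-Lipschitz function of $(w_1,\dots,w_M)$. Conditioning on $g$ shows that its mean is $\Theta(\sqrt{\log M})$. Now apply Chebyshev's inequality.

For (c), apply Fact~\ref{fact:vc} with $\zeta=0.01$. By Sauer's lemma, $L:=\log(4\Pi/\zeta)=O(p\log M)=O(p^2)$. Since $2\sqrt{xy}\le x/2+2y$, we get
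\[
\tfrac12M\gamma(S)-2L\le M\gamma_M(S)\le2M\gamma(S)+4L .
\]
Add these inequalities for $S$ and $-S$, and take $V\ge8L$.
\end{proof}

From now on $W$ is a fixed public set satisfying the lemma. All guarantees hold for every data set, including those chosen with knowledge of $W$.

\subsection{The Shortlist Mechanism}

We are given $y\in\re^p$, which moves by at most $1$ between neighboring data sets, and we want a vertex that nearly maximizes $\ip vy$. Gaussian noise would cost about $\sqrt{\log M}/\eps$, and the exponential mechanism $(\log M)/\eps$.

Algorithm~\ref{alg:short} runs the exponential mechanism on the points of $W$ in a cap around the direction of the input. The cap holds only about $m=O(p^2/\delta)$ points, and it has a soft boundary. When $y$ changes, the cap tilts. A few points may then leave it abruptly, but Lemma~\ref{lem:poly}(c) ensures that most points barely notice. Appending a large constant coordinate to $y$ keeps the tilt small even when $y$ is short.

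\begin{algorithm}[htb]
\caption{$\A_{\sf Shortlist}$: Private Linear Optimization over $\C_M$}\label{alg:short}
\begin{algorithmic}[1]
\REQUIRE Vector $y\in\re^p$ of sensitivity $1$, privacy parameters $(\eps,\delta)$.
\STATE Set $\eta=\delta/75$, $m=V/\eta$ and $t=\sqrt{2\log(1/\eta)}$.
\STATE If $M\le7m$, draw $w\in W$ with probability proportional to $e^{\eps\ip{v(w)}y/2}$, output $v(w)$, and stop.\label{line:small}
\STATE Let $a$ solve $M\bar\Phi(a)=m$. Set $\Lambda=8at/\eps$, $Y=(y,\Lambda)\in\re^{p+1}$ and $u=Y/\|Y\|$.
\STATE Define $q(w)=\exp\big(-2a\,(a-\ip wu)_+\big)$ and $f(w)=\big(\ip wY-a\|Y\|\big)/(4\sqrt p)$.
\STATE Draw $w\in W$ with probability proportional to $\pi(w)=q(w)\,e^{\eps f(w)/16}$, and output $v(w)$.
\end{algorithmic}
\end{algorithm}

Line~\ref{line:small} is the usual exponential mechanism. It is $\eps$-differentially private and has expected error at most $\frac2\eps\log(14m)$, so it satisfies both theorems below. We therefore assume $M>7m$. Then $1\le a\le\sqrt{2\log M}\le\sqrt{2p}$. By the \emph{cap} we mean the halfspace $\{w:\ip wu\ge a\}$, which is also $\{w:f(w)\ge0\}$. Write $Z=\sum_{w\in W}\pi(w)$.

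\begin{lem}\label{lem:mass}
For every $y$, the cap contains at least $m/2$ points of $W$. Moreover $Z\ge m/2$ and $\sum_{w\in W}q(w)\le13m$. For every unit vector $z$ orthogonal to $u$,
\[
\sum_{w\in W:\ \ip wz\le-t}q(w)\le7\eta m .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:poly}(c), the cap contains at least $m-V\ge m/2$ points, and each has $\pi(w)\ge1$. Next,
\[
\int q\,d\gamma=\bar\Phi(a)+\varphi(a)\int_0^\infty e^{-as-s^2/2}\,ds\le\bar\Phi(a)+\frac{\varphi(a)}a\le\frac{3m}M .
\]
For $0<s\le1$, the level set $\{q\ge s\}$ is a closed halfspace. Let $H$ be a closed halfspace or the whole space. Applying Lemma~\ref{lem:poly}(c) to $H\cap\{q\ge s\}$ and integrating over $s$ gives
\[
\sum_{w\in W\cap H}q(w)\le4M\int_Hq\,d\gamma+V .
\]
For the whole space this is at most $12m+V\le13m$. Now take $H=\{\ip wz\le-t\}$. Under $\gamma$, the variables $\ip wz$ and $q(w)$ are independent. The bound is thus at most $12m\bar\Phi(t)+V\le7\eta m$.
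\end{proof}

\begin{thm}[Privacy guarantee]\label{thm:priv}
Algorithm~\ref{alg:short} satisfies $(\eps,\delta)$-differential privacy.
\end{thm}

\begin{proof}
Let $\|y-y'\|\le1$, and mark the quantities computed from $y'$ with a prime. Since $\|\bar w\|\le4\sqrt p$ and $a\le4\sqrt p$,
\begin{equation}\label{eq:sens}
|f(w)-f'(w)|\le2\qquad\text{for all }w\in W .
\end{equation}
The map $Y\mapsto\Lambda u$ is the metric projection onto $\Lambda\B$, so $\|u-u'\|\le1/\Lambda\le1/8$. We may therefore write $u'=u\cos\psi+z\sin\psi$, where $z$ is a unit vector orthogonal to $u$, and
\[
\cos\psi\ge0,\qquad0\le\sin\psi\le\frac1\Lambda,\qquad1-\cos\psi\le\frac1{2\Lambda^2}.
\]
We divide $W$ into three classes.

\mypar{Case 1 ($\ip wz>-t$)} Let $b=\min\{a,\ip wu\}$. Then
\[
\ip w{u'}\ge b\cos\psi-t\sin\psi\ge b-\frac a{2\Lambda^2}-\frac t\Lambda .
\]
The right side is at most $a$, so it also bounds $\min\{a,\ip w{u'}\}$ from below. As $\log q(w)=2a(b-a)$, we get
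\[
\log\frac{q(w)}{q'(w)}\le\frac{a^2}{\Lambda^2}+\frac{2at}\Lambda\le\frac{3\eps}8 .
\]
With \eqref{eq:sens}, this gives $\pi(w)\le e^{\eps/2}\pi'(w)$.

\mypar{Case 2 ($\ip wz\le-t$ and $f'(w)\ge0$)} Here $q'(w)=1\ge q(w)$, so \eqref{eq:sens} gives $\pi(w)\le e^{\eps/8}\pi'(w)$.

\mypar{Case 3 ($\ip wz\le-t$ and $f'(w)<0$)} Here $f(w)\le2$, so $\pi(w)\le2q(w)$. By Lemma~\ref{lem:mass}, this class has total $\pi$-weight at most $14\eta m\le28\eta\min\{Z,Z'\}$.

\smallskip
Hence every $S\subseteq W$ satisfies $\pi(S)\le e^{\eps/2}\pi'(S)+28\eta\min\{Z,Z'\}$. Exchanging $y$ and $y'$ and taking $S=W$ gives $Z'/Z\le e^{\eps/2}+28\eta$. Therefore
\[
\frac{\pi(S)}Z\le e^{\eps/2}\big(e^{\eps/2}+28\eta\big)\frac{\pi'(S)}{Z'}+28\eta\le e^\eps\,\frac{\pi'(S)}{Z'}+75\eta .\qedhere
\]
\end{proof}

\begin{thm}[Utility guarantee]\label{thm:util}
For every $y\in\re^p$, the output $v$ of Algorithm~\ref{alg:short} satisfies
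\[
\max_{\theta\in\C_M}\ip\theta y-\E\ip vy=O\left(\frac1\eps\left(\log\frac p\delta+\frac{\log M}{\sqrt p}\sqrt{\log\frac2\delta}\right)\right).
\]
\end{thm}

\begin{proof}
The cap meets $W$, so a maximizer of $f$ over $W$ has $q=1$. Hence $\log Z\ge\frac\eps{16}\max_Wf$. By Jensen's inequality and Lemma~\ref{lem:mass}, the sampled point satisfies
\[
-\frac\eps{16}\E f(w)\le\log\E\,e^{-\eps f(w)/16}=\log\frac{\sum_Wq}Z\le\log(13m)-\frac\eps{16}\max_Wf .
\]
Up to a term independent of $w$, the score $f(w)$ equals $\ip{v(w)}y+\Lambda w^0/(4\sqrt p)$. By Lemma~\ref{lem:poly}(a), the last term varies over $W$ by at most $\Lambda\sqrt{(\log M)/p}$. The expected error is thus at most
\[
\frac{16}\eps\log(13m)+\frac{8at}\eps\sqrt{\frac{\log M}p}.
\]
Substitute $m=O(p^2/\delta)$ and $a\le\sqrt{2\log M}$.
\end{proof}

\section{Smooth Losses by the Frank-Wolfe Algorithm}\label{sec:fw}

We now run the private Frank-Wolfe algorithm of \cite{TTZ14} with Algorithm~\ref{alg:short} as its linear oracle. Put
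\[
\kappa=1+\frac{\log M}{\sqrt p}.
\]

\begin{algorithm}[htb]
\caption{Private Frank-Wolfe over $\C_M$}\label{alg:fw}
\begin{algorithmic}[1]
\REQUIRE Data set $D$, a $\beta$-admissible loss with $\beta<\infty$, privacy parameters $(\eps,\delta)$.
\STATE Set $T=\max\{1,\lceil(\beta N/\kappa)^{2/3}\rceil\}$ and $\theta_1=0$. Take $(\eps_0,\delta_0)$ from Fact~\ref{fact:comp}.
\FOR{$j=1$ to $T$}
\STATE Let $v_j$ be the output of $\A_{\sf Shortlist}$ on $y=-\frac n2\nabla\Lo(\theta_j;D)$ with parameters $(\eps_0,\delta_0)$.
\STATE Set $\theta_{j+1}=(1-\mu_j)\theta_j+\mu_jv_j$, where $\mu_j=2/(j+1)$.
\ENDFOR
\STATE Output $\theta_{T+1}$.
\end{algorithmic}
\end{algorithm}

Each vector $y$ has sensitivity $1$. So Algorithm~\ref{alg:fw} is $(\eps,\delta)$-differentially private by Theorem~\ref{thm:priv} and Fact~\ref{fact:comp}.

\begin{thm}[Utility guarantee]\label{thm:fw}
For every $\beta\in[0,\infty]$,
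\[
R_\beta(\C_M)=\tilde O\left(\min\left\{\frac{\sqrt{\log M}}N,\ \frac\kappa N+\beta^{1/3}\Big(\frac\kappa N\Big)^{2/3}\right\}\right).
\]
\end{thm}

\begin{proof}
The first expression is the width bound (Lemma~\ref{lem:md}). Suppose the second is smaller. Then $T\le\log M+1\le p+1$, and we use Algorithm~\ref{alg:fw}. By Theorem~\ref{thm:util}, conditionally on the past, $v_j$ minimizes $\ip\cdot{\nabla\Lo(\theta_j;D)}$ over $\C_M$ up to expected error $\zeta=\tilde O(\kappa\sqrt T/N)$.

The rest is the standard analysis \cite{Jag13}. Let $e_j$ be the expected excess loss of $\theta_j$. Since $\Delta_{\C_M}\le2$, smoothness and convexity give
\[
e_{j+1}\le(1-\mu_j)e_j+\mu_j\zeta+2\beta\mu_j^2 .
\]
As $\mu_1=1$, induction gives $e_{j+1}\le\zeta+8\beta/(j+1)$. Take $j=T$ and substitute the value of $T$.
\end{proof}

Let $\C^*=\C_M$ with $M=\lceil e^{\sqrt p}\rceil$. Then $G_{\C^*}=\Theta(p^{1/4})$ and $\kappa=\Theta(1)$. For linear losses, one call to Algorithm~\ref{alg:short} on $-\frac n2\nabla\Lo$ proves Theorem~\ref{thm:example}(1).

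\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
If $p$ is bounded by a constant, then $\varrho_\beta(G)=\Theta(G/N)$ and Lemma~\ref{lem:md} applies to any polytope of width $G$. Otherwise let $s=G/G_{\C^*}=\Theta(Gp^{-1/4})$. Replacing a loss by $\theta\mapsto\Lo(s\theta;d)/s$ shows that $R_\beta(s\C^*)=sR_{\beta s}(\C^*)$. Theorem~\ref{thm:fw} then gives
\begin{align*}
R_\beta(s\C^*)&=\tilde O\left(\min\left\{\frac GN,\ \frac sN+\frac{\beta^{1/3}s^{4/3}}{N^{2/3}}\right\}\right)\\
&=\tilde O\left(\frac GN\min\left\{1,\ \frac1{p^{1/4}}+\Big(\frac{\beta GN}p\Big)^{1/3}\right\}\right).
\end{align*}
The remaining term of \eqref{eq:rate} matters only when $N<\sqrt p$. It is attained by the ball of width $G$, whose diameter is $O(G/\sqrt p)$.
\end{proof}

\section{Lower Bounds for Every Constraint Set}\label{sec:lower}

We now show that no convex set is substantially easier. In Sections~\ref{sec:finger} and~\ref{sec:geom} we assume $\delta\le\eps/(16p)$, fix $\C$, and write $G=G_\C>0$ and $\Delta=\Delta_\C$.

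\subsection{Fingerprinting at a Given Radius}\label{sec:finger}

We begin with the usual two-point bound.

\begin{lem}\label{lem:two}
$R_0(\C)\ge\Delta/(20N)$.
\end{lem}

\begin{proof}
Let $e$ be a unit vector along a diameter of $\C$, and put $F(\theta)=\ip\theta e-\min_{\C}\ip\cdot e$. Its range on $\C$ is $[0,\Delta]$. Let $k=\lfloor1/\eps\rfloor\le n$. Let $D_\pm$ have $k$ records with loss $\pm F$, and let all other records have loss zero. The two excess risks are $\frac kn\E F(\A(D_+))$ and $\frac kn(\Delta-\E F(\A(D_-)))$. If $\E F(\A(D_+))\le\Delta/10$, then group privacy gives $\E F(\A(D_-))\le3(\frac1{10}+\frac1{16})\Delta<\Delta/2$. So one of the two risks is at least $k\Delta/(10n)\ge\Delta/(20N)$.
\end{proof}

The next lemma rests on the following observation. A private output can correlate with random data only in proportion to its own norm. If a piece of $\C$ of small radius has large width, then the optimum achieves a large correlation with a small norm. A convex penalty on the norm turns this difference into excess risk. The smaller the radius, the more curvature the penalty needs.

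\begin{lem}\label{lem:finger}
Let $P$ be an orthogonal projection of rank $d\ge1$, let $z\in P\C$, and let $r>0$. Suppose that $(P\C-z)\cap r\B$ has width at least $\omega>0$, and that $r\ge\max\{\Delta/\sqrt d,\ \omega/N\}$. If either $r\ge\Delta$ or $\beta\ge\omega^2/(r^3\sqrt d\,N)$, then
\[
R_\beta(\C)\ge\frac{\omega^2}{2400\,r\sqrt d\,N}.
\]
\end{lem}

\begin{proof}
Note that $\omega\le\min\{r,\Delta\}\sqrt d$. If $\omega\le100r$, the claim follows from Lemma~\ref{lem:two}. So assume $\omega>100r$, and set
\[
\sigma=\frac1{6\sqrt d},\qquad k=\Big\lfloor\frac\omega{100\,r\eps}\Big\rfloor,\qquad\lambda_0=2k^2\eps\sigma .
\]
Then $1\le k\le n$, $k\ge\omega/(200r\eps)$, and
\begin{equation}\label{eq:lam}
\lambda_0r\le k\sigma\omega/50 .
\end{equation}

\mypar{The loss} Let $\lambda=0$ if $r\ge\Delta$, and $\lambda=\lambda_0$ otherwise. For a record $x\in\frac12\B$ define
\[
\Lo(\theta;x)=-\ip x{P\theta-z}+\frac\lambda n\sqrt{r^2+\|P\theta-z\|^2}.
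\]
By \eqref{eq:lam}, $\lambda/n\le\sigma\sqrt d/50\le1/2$, so this convex loss is $1$-Lipschitz. Its smoothness is at most $\lambda/(nr)$. This is zero if $r\ge\Delta$, and at most $\omega^2/(r^3\sqrt d\,N)$ in any case. Hence the loss is $\beta$-admissible.

\mypar{The data} Draw $\mu,\xi_1,\dots,\xi_k$ independently from $\mathcal N(0,\sigma^2P)$, and let $x_i=\mu+\xi_i$. The first $k$ records are the projections $\hat x_i$ of the $x_i$ onto $\frac12\B$. The other records are zero.

We have $\E\|x_i\|\le\sigma\sqrt{2d}<1/4$. Since $(s-\frac14)_+\le s^2$ for all real $s$, it follows that $\E\|x_i-\hat x_i\|\le\operatorname{Var}\|x_i\|\le2\sigma^2$. Replacing every $\hat x_i$ by $x_i$ changes $n\Lo(\theta;D)$, uniformly over $\theta\in\C$, by at most $\Delta\sum_i\|x_i-\hat x_i\|$. The expectation of this quantity is at most
\begin{equation}\label{eq:clip}
2k\sigma^2\Delta\le k\sigma r/3\le k\sigma\omega/300 .
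\end{equation}

\mypar{The loss of a private algorithm} Let $\vartheta=P\A(D)-z$, so that $\|\vartheta\|\le\Delta$. The Gaussian vector $\mu-\sum_i\xi_i$ is uncorrelated with every $x_j$. It is therefore independent of $\vartheta$, and $\E\ip\vartheta\mu=\sum_i\E\ip\vartheta{\xi_i}$. Consequently
\begin{equation}\label{eq:fp}
\E\Big\langle\vartheta,\sum_ix_i\Big\rangle=(k+1)\sum_i\E\ip\vartheta{\xi_i}.
\end{equation}
Fix $i$, and let $\vartheta'$ be obtained by replacing $\xi_i$ with an independent copy. Then $\vartheta'$ has the law of $\vartheta$ and is independent of $\xi_i$. So the positive and negative parts of $\ip{\vartheta'}{\xi_i}$ both have mean $\sigma\E\|\vartheta\|/\sqrt{2\pi}$. Condition on all the Gaussian vectors, and apply \eqref{eq:dp} to each part with $b=\Delta\|\xi_i\|$. This gives
\[
\E\ip\vartheta{\xi_i}\le\frac{e^\eps-e^{-\eps}}{\sqrt{2\pi}}\,\sigma\E\|\vartheta\|+2\delta\Delta\sigma\sqrt d\le\eps\sigma\big(\E\|\vartheta\|+r\big).
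\]
The last step uses $\eps\le1$, $\delta\le\eps/(16d)$ and $\Delta\le r\sqrt d$. Thus \eqref{eq:fp} is at most $\lambda_0(\E\|\vartheta\|+r)$. If $\lambda=\lambda_0$, the penalty pays for the term $\lambda_0\E\|\vartheta\|$. If $\lambda=0$, then $\|\vartheta\|\le r$. In both cases, \eqref{eq:clip} gives
\[
n\,\E\Lo(\A(D);D)\ge-2\lambda_0r-k\sigma\omega/300 .
\]

\mypar{The optimum} The vector $\sum_ix_i$ has law $\mathcal N(0,(k^2+k)\sigma^2P)$. Restricting the minimum to $\|P\theta-z\|\le r$, we get
\[
n\,\E\min_{\theta\in\C}\Lo(\theta;D)\le-k\sigma\omega+2\lambda_0r+k\sigma\omega/300 .
\]
By \eqref{eq:lam}, the expected excess risk is at least $k\sigma\omega/(2n)\ge\omega^2/(2400\,r\sqrt d\,N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Apply Lemma~\ref{lem:finger} with $P=I$, any $z\in\C$, $\omega=G$ and $r=\max\{\Delta,G/N\}$. Together with Lemma~\ref{lem:two}, this gives, for every $N\ge1$,
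\begin{equation}\label{eq:lin}
R_0(\C)\ge c\left(\frac\Delta N+\min\Big\{\frac{G^2}{\Delta\sqrt p\,N},\frac G{\sqrt p}\Big\}\right)\ge c\min\Big\{\frac G{p^{1/4}N},\frac G{\sqrt p}\Big\}.
\end{equation}
The second step is the AM--GM inequality. When $N\ge\sqrt p$ we have $G\le\Delta N$, and each minimum equals its first term.
\end{proof}

\subsection{Near Optimality at Every Smoothness}\label{sec:geom}

To exploit curvature, we need a piece of $\C$ that has small radius and retains most of the width. Write $\ell=\log(2p)$.

\begin{lem}\label{lem:geom}
There are an orthogonal projection $P$ of some rank $d\ge1$ and a point $z\in P\C$ such that $(P\C-z)\cap\frac{3G}{\sqrt d}\B$ has width at least $cG/\ell^{5/2}$.
\end{lem}

\begin{proof}
By passing to the affine hull, we may assume that $\C$ has nonempty interior. Then $\Q=\C-\C$ is the unit ball of a norm. Let $f(g)$ be the almost surely unique maximizer of $\ip\cdot g$ over $\Q$, and let $A=\E[f(g)g^\top]$. The singular values $a_1\ge\dots\ge a_p$ of $A$ sum to at least $\tr A=2G$. Since $\sum_{j\le p}1/j\le2\ell$, there is a $d$ with $a_d\ge\alpha:=G/(\ell d)$.

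Let $P$ project onto the first $d$ left singular vectors, so that $AA^\top\succeq\alpha^2P$. Then $Ag$ is distributed as $\alpha Pg$ plus an independent centered vector. Jensen's inequality and Fact~\ref{fact:pisier} give $\E\|\alpha Pg\|_\Q\le K_0\ell$. Put $b=\alpha/(8K_0\ell)$. With probability at least $7/8$, the vector $bPg$ lies in $\Q$, and hence in $P\C-P\C$.

Let $s_0=b\sqrt d/20=G/(160K_0\ell^2\sqrt d)$. By Fact~\ref{fact:gauss}(iii), a ball of radius $2s_0$ contains $bPg$ with probability at most $5^{-d}$. So covering $P\C-P\C$ takes at least $4^d$ such balls. It follows that covering $P\C$ takes at least $2^d$ balls of radius $s_0$.

Since $\Delta\le3G$, there is an integer $1\le J=O(\ell)$ with $2^Js_0\ge\Delta$. Start from one ball of radius $2^Js_0$ containing $P\C$. Refine the cover $J$ times, halving the radius each time and keeping the centers in $P\C$. Some step must multiply the number of balls by at least $2^{d/J}$. So for some $s\ge s_0$ and $z\in P\C$, the set $P\C\cap(z+2s\B)$ contains at least $2^{d/J}$ points at pairwise distance at least $s$. By Sudakov's inequality, its width is at least $cs\sqrt{d/J}$.

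Shrink this set towards $z$ by the factor $s_0/s$. By convexity it stays inside $P\C$. Hence $(P\C-z)\cap2s_0\B$ has width at least $cs_0\sqrt{d/J}\ge cG/\ell^{5/2}$. Finally, $2s_0\le3G/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
For $\beta=0$ this is \eqref{eq:lin}. For $\beta>0$, take $P$, $d$, $z$ and $\omega=cG/\ell^{5/2}$ from Lemma~\ref{lem:geom}, and let
\[
r=\max\left\{\frac{3G}{\sqrt d},\ \frac\omega N,\ \Big(\frac{\omega^2}{\beta\sqrt d\,N}\Big)^{1/3}\right\}.
\]
Since $\Delta\le3G$, Lemma~\ref{lem:finger} applies. Using $d\le p$, we obtain
\begin{align*}
R_\beta(\C)&\ge c\min\left\{\frac{\omega^2}{GN},\ \frac\omega{\sqrt p},\ \beta^{1/3}\Big(\frac{\omega^2}{\sqrt p\,N}\Big)^{2/3}\right\}\\
&\ge\frac c{\ell^5}\cdot\frac GN\min\left\{1,\ \frac N{\sqrt p},\ \Big(\frac{\beta GN}p\Big)^{1/3}\right\}.
\end{align*}
As $R_\beta\ge R_0$, the bound \eqref{eq:lin} also applies. The larger of the two bounds is at least $c\,\varrho_\beta(G)/\ell^5$.
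\end{proof}

Taking $\beta=\infty$ and using Lemma~\ref{lem:md} proves Theorem~\ref{thm:example}(2).

\begin{remark}
The polytope $\C_M$ has diameter $\Theta(1)$ and width $\Theta(\sqrt{\log M})$. So when $N\ge\sqrt p$, Theorems~\ref{thm:linear} and~\ref{thm:util} give $R_0(\C_M)=\tilde\Theta(\kappa/N)$ for every $M_0\le M\le e^p$. If also $M\ge e^{\sqrt p}$, then Theorems~\ref{thm:main} and~\ref{thm:linear} show that Theorem~\ref{thm:fw} is tight for every $\beta$, up to logarithms.
\end{remark}

\begin{remark}\label{rem:ball}
For $M=\lceil e^{\sqrt p}\rceil$ and large $p$, we have $M\bar\Phi(p^{1/4})>V$. By Lemma~\ref{lem:poly}(c), every unit vector $e$ then has some $w\in W$ with $\ip{\bar w}e\ge p^{1/4}$. So $\C^*$ contains $\frac14p^{-1/4}\B$. By Theorem~\ref{thm:linear}, linear losses on this ball have risk $\Omega(p^{1/4}/N)$ when $N\ge\sqrt p$.
\end{remark}

\subsection{Concentrated Privacy Does Not Benefit}

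The proof of Theorem~\ref{thm:priv} discards a few vertices whose privacy loss may be large. A packing argument in the style of \cite{BS16} shows that concentrated privacy, which forbids this, must pay the full width.

\begin{proof}[Proof of Theorem~\ref{thm:example}(3)]
Let $I$ be uniform on the indices with $\|v(w_i)\|\ge1/8$. There are at least $M/2$ of them. Let $k=\lfloor p^{1/4}/(2\sqrt\rho)\rfloor\le n$. Give $k$ records the loss $-\ip\theta{v(w_I)}$, and give the others loss zero. Comparing with the all-zero data set, Fact~\ref{fact:zcdp} bounds the mutual information between $I$ and the output by $\rho k^2\le\sqrt p/4$.

By Lemma~\ref{lem:poly}(c), any fixed $\theta\in\B$ satisfies $\ip\theta{v(w_i)}\ge1/128$ for at most $4M\bar\Phi(\sqrt p/32)+V\le2V$ indices, once $p$ is large. By Fano's inequality for lists, the output satisfies this for $i=I$ with probability at most
\[
\frac{\sqrt p/4+\log2}{\log(M/(4V))}\le\frac12 .
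\]
Otherwise its excess risk is at least $\frac kn(\frac1{64}-\frac1{128})$, which is $\Omega(p^{1/4}/(n\sqrt\rho))$.
\end{proof}

\appendix
\section{The Width Bound for Lipschitz Losses}\label{app:md}

The width bound is stated informally as Theorem 1.1 of \cite{TTZ14}. Its formal version carries a factor that depends on the range of a potential function, and gives $\log M$ in place of $\sqrt{\log M}$ for $\C_M$. For completeness we remove this factor. We use private mirror descent with the Gaussian smoothing potential of Abernethy, Lee, Sinha and Tewari \cite{ALST14}.

\begin{lem}\label{lem:md}
Every compact convex set satisfies $R_\infty(\C)=O\big(G_\C\sqrt{\log(2/\delta)}/N\big)$.
\end{lem}

\begin{proof}
Let $G=G_\C$, $T=\lceil N^2\rceil$, $\sigma^2=32T\log(2/\delta)/N^2$ and $s=\sqrt{T(1+\sigma^2)}$. Let $h(z)=\max_{\theta\in\C}\ip\theta z$ and $\Psi(z)=\E h(z+sg)$. The function $\Psi$ is smooth and convex, with $\nabla\Psi\in\C$, $\Psi\ge h$ and $\Psi(0)=sG$. Gaussian integration by parts gives
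\[
\tr\nabla^2\Psi(z)=\frac1s\,\E\ip{\nabla h(z+sg)}g\le\frac Gs .
\]
By convexity, $G/s$ also bounds the largest eigenvalue of $\nabla^2\Psi$.

Start at $z_1=0$. In step $j$, let $\theta_j=\nabla\Psi(z_j)$, and let $g_j$ be the average of the records' subgradients at $\theta_j$. Set $z_{j+1}=z_j-g_j+b_j$, where $b_j\sim\mathcal N(0,\sigma^2I)$. Output the average of $\theta_1,\dots,\theta_T$. Each $g_j$ has sensitivity $2/n$. By Fact~\ref{fact:zcdp}, the algorithm is $\eps^2/(16\log(2/\delta))$-zCDP, and hence $(\eps,\delta)$-differentially private.

The trace bound and the heat equation show that adding $b_j$ raises $\Psi$ by at most $\sigma^2G/(2s)$ in expectation. The eigenvalue bound handles the step $-g_j$, whose norm is at most $1$. Together,
\[
\E\Psi(z_{j+1})\le\E\Psi(z_j)-\E\ip{\theta_j}{g_j}+\frac{(1+\sigma^2)G}{2s}.
\]
Let $\theta^*$ be the empirical minimizer. Sum over $j$ and use $\Psi(z_{T+1})\ge\ip{\theta^*}{z_{T+1}}$ to get
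\[
\E\sum_{j=1}^T\ip{g_j}{\theta_j-\theta^*}\le sG+\frac{T(1+\sigma^2)G}{2s}=\frac32\,sG .
\]
By convexity the risk is at most $3sG/(2T)=O(G\sqrt{\log(2/\delta)}/N)$.
\end{proof}

\end{document}
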